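# Graph Structure Inference beyond Log-Concave Degree Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distributions over subgraphs that combine edge weights with degree potentials. Huang and Jebara reduced maximization in this model to b-matching when the potentials are concave. We reduce approximate sampling and approximate normalization to counting b-matchings under a weaker hypothesis. At a node with Δ candidate edges, the allowed degrees must form an interval, and the second difference of the potential at degree k may be as large as 1/(2k+4) + 1/(2(Δ−k)+4). Combined with the recent approximation scheme for perfect matchings, the reduction gives fully polynomial randomized algorithms on all graphs. The leading constant 1/2 is optimal: with any larger constant, approximating the partition function is NP-hard. For bipartite graphs we determine the exact boundary for a four-parameter family of such curvature bounds.

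## 1 INTRODUCTION

This article determines how much convexity the degree potentials of a graph model can have before approximate inference becomes intractable in the worst case. The model is that of Huang and Jebara [15], whose Theorem 1 finds the most likely subgraph by b-matching when all degree potentials are concave. That theorem gives no samples, marginals or normalizing constant. Its hypothesis also excludes power laws and priors that reward large degrees at an increasing rate.

We make two contributions, both for potentials whose allowed degrees form intervals.

1. We give a sampler and a fully polynomial randomized approximation scheme (FPRAS) when the second differences are at most about 1/(2k), plus the symmetric term for unselected edges. On a bipartite graph the constants 1/2 and 1/2 may be replaced by θ and 1−θ, in opposite orders on the two sides. Degrees and edge weights are unrestricted, and hard degree bounds are allowed.
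2. We prove that none of these constants can be increased unless NP = RP. The critical values themselves are tractable.

The algorithm calls an approximate counter for perfect matchings. For bipartite graphs this is the algorithm of Jerrum, Sinclair and Vigoda [17]. For other graphs we rely on the 2026 preprint [23], for which [21] gives a simplified proof.

### 1.1 PREVIOUS WORK

Maximization has been extended to degree sets with gaps of length one [10, 20], recently in strongly polynomial time [25]. These results do not address sampling.

In the counting literature the model is called a Holant problem. For concave potentials that allow degree zero, Chen and Gu [9] gave a sampler on graphs of bounded degree, and He, Li, Qiu and Zhang [13] gave a deterministic approximation scheme. Chen, Chen and Zhang [7] proved a spectral independence bound for these models that does not depend on the maximum degree. Chen and Liu [8] approximate sums over integer flows with log-concave weights, which covers concave potentials on bipartite graphs. Prescribed degrees on general graphs are treated in [23]. All of these results require concave potentials. Windability [22] is a different criterion. It admits some non-concave potentials, but it already fails for the constraint that a degree be at most eight [16].

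The new content of our algorithm is the region of positive curvature. Concave models appear as the components of a mixture, and several tools are borrowed.

- Lemma 1 is the coupling of Chen and Gu [9], with distance measured on degrees instead of edges.
- Lemma 2 uses the decomposition argument of Jerrum and Son [18] and Hermon and Salez [14]. Walks on degree sequences appear in Amanatidis and Kleer [3].
- Lemma 3 is a form of fractional log-concavity [1].
- Barvinok [4] used Gamma integrals to replace factorials by a log-concave integration. Bauerschmidt and Bodineau [5] proved functional inequalities for spin systems through a log-concave mixing measure.

### 1.2 OUTLINE

Section 2 defines the potentials, represents the model as a mixture, and derives the algorithm. Section 3 proves the matching hardness result. Section 4 gives examples, and Section 5 discusses limitations.

## 2 EDGE MODEL WITH BOUNDED CONVEXITY

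Let G = (V, E) be a simple graph with n nodes and m ≥ 1 edges, and let Δ_v be the degree of v in G. For F ⊆ E, let d = d(F) be its degree vector. The model is

$$
\Pr(F)=\frac{w(F)}{Z},\qquad w(F)=\prod_{e\in F}\lambda_e\prod_{v\in V}f_v(d_v),\qquad Z=\sum_{F\subseteq E}w(F), \tag{1}
$$

where λ_e > 0 and f_v ≥ 0. The degree potential is ψ_v = log f_v. Algorithms receive the weights λ_e and the tables f_v(0), …, f_v(Δ_v) as rationals in binary. The lemmas hold for real data, and we assume Z > 0 whenever we use probabilities.

For α ≥ 0, put

$$
\kappa_\alpha(k)=\frac{\alpha^2}{\alpha k+1}.
$$

This quantity increases with α and equals α/k + O(1/k²) for fixed α. We call ψ_v **(α, β)-concave** if the support of f_v is a nonempty interval and

$$
\psi_v(k-1)-2\psi_v(k)+\psi_v(k+1)\le \kappa_\alpha(k)+\kappa_\beta(\Delta_v-k) \tag{2}
$$

whenever k−1 and k+1 lie in the support. The hypothesis of [15] is α = β = 0, and we call such a model *concave*. We consider two larger settings.

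- **(A)** G is arbitrary and every potential is (1/2, 1/2)-concave.
- **(B)** G is bipartite with sides L and R. For some θ ∈ [0, 1], the potentials on L are (θ, 1−θ)-concave and those on R are (1−θ, θ)-concave.

In either setting, a node v with parameters (α, β) has two *counts*: d_v, with exponent α, and Δ_v − d_v, with exponent β. We list the 2n counts as D_1, …, D_{2n} and their exponents as c_1, …, c_{2n} ∈ [0, 1].

Write ν for the law of the degree vector. For a real function g of the degree vector, define

$$
\mathcal E_\nu(g)=\sum_{\|d-d'\|_1=2}\min\{\nu(d),\nu(d')\}\,\bigl(g(d)-g(d')\bigr)^2,
$$

where the sum is over ordered pairs. We will bound Var_ν(g) by a polynomial multiple of this energy.

### 2.1 CONCAVE COMPONENTS

We first establish three properties of concave models.

**Lemma 1.** *Suppose that all potentials are finite and concave on ℤ. Fix the states of any set of edges, and let e be another edge. The conditional laws of d given e ∈ F and given e ∉ F have a coupling in which the ℓ₁ distance is always at most 2.*

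*Proof.* For an offset s ∈ ℤ^V, let ν_s be the law of s + d(F) when F is drawn with potentials ψ_v(s_v + ·). We show by induction on the number of edges that ν_s and ν_{s+1_v} can be coupled within distance 1. Here 1_v is a unit vector.

If v is isolated, use the same F in both models. Otherwise, the second law of F is the first reweighted by

$$
\exp\bigl(\psi_v(s_v+d_v+1)-\psi_v(s_v+d_v)\bigr).
$$

This factor is nonincreasing in d_v, so the reweighting cannot increase the mean of d_v. Hence some edge uv is at least as likely in the first model as in the second. Couple its two states so that it is never selected in the second model alone. Then delete it and add its contribution to the offsets. The three possible pairs of offsets are

$$
(s,\ s+1_v),\qquad (s+1_u+1_v,\ s+1_u+2\cdot1_v),\qquad (s+1_u+1_v,\ s+1_v).
$$

Each pair differs by a unit vector, so the induction hypothesis completes the coupling.

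Now let e = xy. After deleting e and the fixed edges, the two laws in the statement are ν_s and ν_{s+1_x+1_y} for some s. Compose two couplings through ν_{s+1_x}. ∎

A concave potential with interval support can be extended linearly to ℤ, with slope M to the left of its support and slope −M to the right. For large M the extension is concave, and the resulting laws of F converge to the original law as M → ∞. The next two inequalities are continuous in that law. We may therefore assume finite potentials when proving them.

**Lemma 2.** *In a concave model, Var_ν(g) ≤ m 𝓔_ν(g) for every g.*

*Proof.* Reveal the edges e_1, …, e_m in order. For an assignment τ to the first i−1 edges, let p_τ = Pr(e_i ∈ F | τ). Orthogonality of martingale increments gives

$$
\operatorname{Var}_\nu(g)=\sum_{i=1}^m\sum_\tau \Pr(\tau)\,p_\tau(1-p_\tau)\bigl(\mathbb E[g\mid\tau,e_i\in F]-\mathbb E[g\mid\tau,e_i\notin F]\bigr)^2 .
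$$

Let Q_τ be the coupling of these two conditional laws from Lemma 1. Degree sums are even, so it is supported on distances 0 and 2. By Jensen's inequality, the squared difference is at most Σ Q_τ(d, d′)(g(d) − g(d′))². Moreover,

$$
\Pr(\tau)\,p_\tau(1-p_\tau)\,Q_\tau(d,d')\le\min\{\Pr(\tau,\,d(F)=d),\ \Pr(\tau,\,d(F)=d')\}.
$$

Summing over τ bounds the contribution of each i by 𝓔_ν(g). ∎

The next inequality determines how much convexity can be added.

**Lemma 3.** *Let G and the exponents c_i be as in (A) or (B). In every concave model on G, and for every x ∈ ℝ^{2n},*

$$
\operatorname{Var}\Bigl(\sum_i c_ix_iD_i\Bigr)\le\sum_i c_ix_i^2\,\mathbb E D_i. \tag{3}
$$

*Proof for (A).* Let p_e = Pr(e ∈ F). Write d_v as a sum of edge indicators. Lemma 1 then gives

$$
\sum_u|\operatorname{Cov}(d_v,d_u)|
\le\sum_{e\ni v}p_e(1-p_e)\,\bigl\|\mathbb E[d\mid e\in F]-\mathbb E[d\mid e\notin F]\bigr\|_1
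\le2\sum_{e\ni v}p_e(1-p_e).
$$

Let x_v and x′_v be the coordinates of x belonging to d_v and Δ_v − d_v, and put y_v = x_v − x′_v. Since |y_u y_v| ≤ (y_u² + y_v²)/2, the left side of (3) satisfies

$$
\tfrac14\operatorname{Var}\Bigl(\sum_v y_vd_v\Bigr)\le\tfrac12\sum_v\sum_{e\ni v}y_v^2\,p_e(1-p_e).
$$

The variance of a two-valued variable is at most its second moment, so

$$
y_v^2\,p_e(1-p_e)\le x_v^2\,p_e+(x_v')^2(1-p_e).
$$

Summing this over v and e ∋ v proves (3).

*Proof for (B).* We use the following facts about Lorentzian polynomials from Brändén and Huh [6, Example 2.26, Theorem 2.30, Corollary 2.32 and Theorem 3.2].

- Linear forms with nonnegative coefficients are Lorentzian, and so are products of Lorentzian polynomials.
- If a(k) is nonnegative and log-concave with interval support, then $\sum_k\binom{\Delta}{k}a(k)z^ky^{\Delta-k}$ is Lorentzian.
- Let T be a homogeneous linear operator on polynomials of degree at most Δ_v in each z_v. If its symbol $T[\prod_v(z_v+y_v)^{\Delta_v}]$ is Lorentzian, then T preserves the Lorentzian property.
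- A nonzero Lorentzian polynomial is log-concave on the positive orthant.

Set a_v(k) = f_v(k) on L and a_v(k) = f_v(Δ_v − k) on R. Let T multiply each monomial $\prod_v z_v^{k_v}$ by $\prod_v a_v(k_v)$. Its symbol is a product of polynomials of the second kind above. Therefore

$$
P(z)=T\Bigl[\prod_{uv\in E,\ u\in L}(z_v+\lambda_{uv}z_u)\Bigr]
=\sum_F w(F)\prod_{u\in L}z_u^{d_u}\prod_{v\in R}z_v^{\Delta_v-d_v}
$$

is Lorentzian.

Let I index the n counts that appear as powers in P. They all have exponent θ. The Hessian of log P at the all-ones vector is their covariance matrix minus the diagonal matrix of their means. Hence $X=\sum_{i\in I}x_iD_i$ satisfies

$$
\operatorname{Var}X\le\sum_{i\in I}x_i^2\,\mathbb ED_i.
$$

Exchanging L and R gives the same bound for $Y=\sum_{i\notin I}x_iD_i$, whose counts have exponent 1−θ. Now (3) follows from

$$
\operatorname{Var}(\theta X+(1-\theta)Y)\le\theta\operatorname{Var}X+(1-\theta)\operatorname{Var}Y. \qquad ∎
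$$

### 2.2 ENCODING AS A MIXTURE

Fix a model in setting (A) or (B). We remove its convex part with Gamma functions. For α > 0 and t ≥ 0,

$$
\frac{d^2}{dt^2}\log\Gamma(\alpha t+1)=\sum_{j\ge1}\frac{\alpha^2}{(\alpha t+j)^2}\ge\kappa_\alpha(t).
$$

A second difference at k is the average of the second derivative at k+t against the density 1−|t| on [−1, 1]. Since κ_α is convex, the second difference of log Γ(αk+1) at any k ≥ 1 is at least κ_α(k). This also holds for α = 0. By (2), the weights

$$
w_0(F)=\frac{w(F)}{\prod_i\Gamma(c_iD_i+1)}
$$

therefore define a concave model.

Draw F from (1). Given F, draw independent Gamma variables ξ_i with shape c_iD_i + 1 and scale 1. The joint density is

$$
\frac1Z\,w_0(F)\prod_i\xi_i^{c_iD_i}e^{-\xi_i}. \tag{4}
$$

For fixed ξ, the product adds only affine terms to the potentials of w_0. Thus F follows a concave model given ξ. Let ν_ξ be its degree law.

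The marginal density ρ of ξ is log-concave. Indeed, summing (4) over F and differentiating gives

$$
\xi_i\xi_j\,\partial_i\partial_j\log\rho
=c_ic_j\operatorname{Cov}(D_i,D_j\mid\xi)-\mathbf 1_{i=j}\,c_i\,\mathbb E[D_i\mid\xi],
$$

and this matrix is negative semidefinite by Lemma 3.

We can now use the weighted Payne–Weinberger inequality [12]. It states that a probability measure with a positive log-concave density on a bounded open convex set K satisfies

$$
\operatorname{Var}(\varphi)\le\frac{\operatorname{diam}(K)^2}{\pi^2}\,\mathbb E\|\nabla\varphi\|_2^2 \tag{5}
$$

for every Lipschitz function φ. It requires no strict concavity, which is why the critical exponents are included.

**Lemma 4.** *In settings (A) and (B), Var_ν(g) ≤ 2000 m n¹⁰ 𝓔_ν(g) for every g.*

*Proof.* Let K = (1/(8n), 8n²)^{2n}. Given F, each ξ_i has mean at most n and stochastically dominates an exponential variable of mean 1. It therefore leaves its interval on each side with probability at most 1/(8n). By a union bound, Pr(ξ ∈ K | F) ≥ 1/2 for every F of positive weight.

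Condition the joint law (4) on ξ ∈ K, and take expectations under this conditioned law. The laws ν_ξ are unchanged. The new degree law ν̃ = 𝔼ν_ξ satisfies

$$
\nu/2\le\tilde\nu\le2\nu. \tag{6}
$$

Put φ(ξ) = 𝔼[g | ξ]. Then ∂_iφ = (c_i/ξ_i) Cov(g, D_i | ξ). We have Var(D_i | ξ) ≤ n²/4, so the Cauchy–Schwarz inequality gives

$$
\|\nabla\varphi\|_2^2\le 2n\,(8n)^2\,\frac{n^2}{4}\operatorname{Var}(g\mid\xi)=32n^5\operatorname{Var}(g\mid\xi).
$$

Also diam(K)² ≤ 128n⁵. By the law of total variance and (5),

$$
\operatorname{Var}_{\tilde\nu}(g)=\mathbb E\operatorname{Var}(g\mid\xi)+\operatorname{Var}(\varphi)\le500n^{10}\,\mathbb E\operatorname{Var}(g\mid\xi).
$$

Apply Lemma 2 to each ν_ξ. The expectation of a minimum is at most the minimum of the expectations, so

$$
\mathbb E\operatorname{Var}(g\mid\xi)\le m\,\mathbb E\,\mathcal E_{\nu_\xi}(g)\le m\,\mathcal E_{\tilde\nu}(g).
$$

Finally, (6) gives $\operatorname{Var}_\nu(g)\le2\operatorname{Var}_{\tilde\nu}(g)$ and $\mathcal E_{\tilde\nu}(g)\le2\mathcal E_\nu(g)$. ∎

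### 2.3 REDUCTION TO b-MATCHING

The variables ξ are needed only in the analysis. The algorithm walks on degree vectors, whose probabilities are

$$
\nu(b)=\frac{Z_b}{Z}\prod_v f_v(b_v),\qquad Z_b=\sum_{F:\ d(F)=b}\ \prod_{e\in F}\lambda_e. \tag{7}
$$

Thus Z_b is the total weight of the b-matchings of G. A *b-matching counter* takes a weighted graph, a vector b and a number η > 0. It returns Z_b within relative error η with probability at least 1−η.

The number of perfect matchings of a simple graph can be approximated in this sense in time polynomial in its size and 1/η. This is proved in [17] for bipartite graphs and is the main theorem of [23] for all graphs. Two standard constructions turn it into a b-matching counter.

The first is due to Tutte [24]. Replace each edge e = uv by two ports e_u and e_v, joined by an edge of weight λ_e. Join all ports at v to Δ_v − b_v dummy nodes by edges of weight 1. Each b-matching then corresponds to $\prod_v(\Delta_v-b_v)!$ perfect matchings of the same weight.

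The second removes the weights. Scale them to integers, which multiplies the total by a known factor. For an edge xy of weight W, take an acyclic digraph of size O(1 + log W) with exactly W paths from x to y. Split each inner node into an adjacent entry node and exit node, and let arcs join exits to entries. The inner nodes can be matched in W ways that cover both x and y, in one way that covers neither, and in no other way. Replace xy by this graph. Both constructions preserve bipartiteness.

**Theorem 1.** *Given a model in setting (A) or (B) and ε ∈ (0, 1), one can decide in polynomial time whether Z = 0. If Z > 0, one can*

1. *sample F within total variation distance ε of (1), and*
2. *estimate Z within relative error ε with probability at least 3/4.*

*Both algorithms run in time polynomial in the input length and 1/ε, with calls to a b-matching counter on subgraphs of G at inverse-polynomial accuracy. They are therefore fully polynomial, by [17] if G is bipartite and by [23] in general.*

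*Proof.* We have Z > 0 exactly when some subgraph has every degree in its allowed interval. The reduction of [15], applied to potentials that are zero on these intervals, decides this and finds such a subgraph. Start from its degree vector.

Run the following Metropolis chain. With probability 1/2, stay at the current vector d. Otherwise, form d′ by adding two independent, uniformly chosen signed unit vectors, and move there with probability min{1, ν(d′)/ν(d)}.

The proposal is symmetric and chooses each vector at distance 2 with probability at least 1/(4n²). The Dirichlet form of the chain is therefore at least 𝓔_ν(g)/(16n²). By Lemma 4, its spectral gap on the support of ν is at least 1/(32000 m n¹²). Let ν_min be the least positive value of ν. The chain is within total variation distance ε/4 of ν after

$$
T=O\bigl(mn^{12}\log(4/(\varepsilon\nu_{\min}))\bigr)
$$

steps. This is polynomial, because log(1/ν_min) is polynomial in the input length.

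To simulate a step, first test by b-matching whether ν(d′) = 0, and reject if so. Otherwise, estimate ν(d′)/ν(d) from (7) by two fresh calls to the counter. The law of the step changes by O(η) in total variation.

Given the final vector b, decide the edges one at a time, as in [19]. Select e = uv with probability

$$
\lambda_e\,Z_{b-1_u-1_v}(G-e)\,/\,Z_b(G),
$$

then delete e and update b. With exact values this samples F given its degrees. With estimates, each decision adds error O(η). Taking η to be a small constant times ε/(T+m) proves the first claim.

For the second claim, process the nodes in turn. At node v, draw samples from the current model and choose the most frequent value k of d_v. There are at most n possible values, so polynomially many samples ensure that Pr(d_v = k) ≥ 1/(2n), except with probability 1/(20n). Use fresh samples to estimate this probability within relative error ε/(10n), with the same failure probability. Then set f_v to zero outside {k}. The new potential still satisfies (2), so the sampler remains available.

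The product of these n conditional probabilities is ν(b), where b is the final degree vector. One more call to the counter estimates Z_b, and (7) gives Z. ∎

Fixing the state of an edge and deleting it preserves (2), since κ_α(k) is nonincreasing in k. Theorem 1 therefore also approximates every edge marginal within relative error ε.

## 3 HARDNESS BEYOND THE THRESHOLD

Consider bipartite models with (α_L, β_L)-concave potentials on L and (α_R, β_R)-concave potentials on R. For a suitable θ, this class is contained in setting (B) whenever

$$
\max\{\alpha_L,\beta_R\}+\max\{\alpha_R,\beta_L\}\le1. \tag{8}
$$

When (8) fails, two nodes can have enough convexity to outweigh the entropy of the edges between them. The number of selected edges then has two phases, and we use them to encode a binary choice.

### 3.1 A TWO-PHASE GADGET

Fix rationals a > 0 and a′ ≥ 0 with σ = a + a′ − 1 > 0. Implicit constants in this section depend only on a and a′. For c ∈ {a, a′}, define

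$$
r_c(i)=\prod_{j=1}^{i}\bigl(1+\kappa_c(j)\bigr),\qquad \Phi_c(k)=\prod_{i=0}^{k-1}r_c(i).
$$

These numbers are rational. The second difference of log Φ_c at k is log(1 + κ_c(k)), so log Φ_c is (c, 0)-concave. Since κ_c(j) = c/j + O(1/j²), we have

$$
r_c(i)=\Theta\bigl((i+1)^c\bigr),\qquad \Phi_c(k)=k^{ck}e^{O(k)}\quad(k\ge1). \tag{9}
$$

The gadget has a left node x with prior Φ_a and a right node y with prior Φ_{a′}. They are joined by N parallel edges of weight λ, which we later replace by paths. Node x also has three outer edges of weight 1. When j specified outer edges are selected and the others are not, the gadget has total weight

$$
h_j=\sum_{k=0}^N\binom Nk\lambda^k\,\Phi_a(k+j)\,\Phi_{a'}(k).
$$

**Lemma 5.** *For every N ≥ 1 there is a rational λ > 0 such that h_0, h_1 and h_2 are Θ(1), while h_3 = Θ(N^a).*

*Proof.* Let t_k be the k-th term of h_0, so that t_0 = 1. Combine (9) with $(N/k)^k\le\binom Nk\le(eN/k)^k$. This gives constants 0 < C_1 ≤ C_2 such that

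$$
(C_1\lambda Nk^\sigma)^k\le t_k\le(C_2\lambda Nk^\sigma)^k\qquad(1\le k\le N).
$$

Define ζ ∈ (0, 1) by (C_2/C_1)ζ^σ = 1/2. The sum $S=\sum_{k>\zeta N}t_k$ increases continuously from 0 to ∞ with λ. Choose a rational λ for which

$$
\tfrac12N^{-2a}\le S\le N^{-2a}.
$$

Then t_N ≤ 1, so C_1λN^{1+σ} ≤ 1. For 1 ≤ k ≤ ζN it follows that

$$
t_k\le\bigl((C_2/C_1)(k/N)^\sigma\bigr)^k\le2^{-k}.
$$

For j ≤ 3, (9) gives $h_j=\Theta\bigl(\sum_k t_k(k+1)^{aj}\bigr)$. The terms with k ≤ ζN contribute Θ(1), and the others contribute Θ(SN^{aj}). Hence h_j = Θ(1 + N^{a(j−2)}). ∎

### 3.2 ENCODING INDEPENDENT SETS

**Theorem 2.** *Fix nonnegative parameters α_L, β_L, α_R, β_R that violate (8). There is a constant γ > 0 such that approximating Z within a factor 2^{γn} is NP-hard for the corresponding bipartite models. This holds on simple graphs of bounded degree, with edge weights and priors from a fixed finite set.*

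*Proof.* Exchanging the sides if necessary, assume that the first maximum in (8) is positive. Choose rationals with

$$
0<a\le\max\{\alpha_L,\beta_R\},\qquad 0\le a'\le\max\{\alpha_R,\beta_L\},\qquad a+a'>1.
$$

Let H be a cubic graph with q nodes and independence number ι(H). It is NP-hard to approximate ι(H) within some constant factor greater than 1 [2].

Take one gadget for each node of H. For each edge of H, add a right node with prior (1, 1, 0), and attach to it one outer edge from each of the two corresponding gadgets.

In a configuration of positive weight, the gadgets with all three outer edges selected form an independent set of H. Every independent set arises in this way, and the outer edges have at most 8^q configurations. Lemma 5 therefore gives

$$
\log Z=a\,\iota(H)\log N+O(q), \tag{10}
$$

with an implicit constant independent of N.

We next put the instance into the required class without changing Z. A *switch* is a node with two incident edges and prior (0, 1, 0). Switches and the nodes with prior (1, 1, 0) have concave potentials, so they are allowed on either side.

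Replace each parallel edge by a path of length three whose inner nodes are switches. Put weight λ on one end edge and weight 1 on the other two edges. Either both end edges are selected or only the middle edge is, so the path behaves like the edge it replaces. The graph is now simple and bipartite.

If a ≤ α_L, the potential at x is allowed. Otherwise a ≤ β_R. In that case, insert a switch into every edge at x, leaving the original weight on the half away from x and weight 1 on the other half. Move x to the right side and give it the prior k ↦ Φ_a(Δ_x − k), whose potential is (0, a)-concave. The switches complement the edges seen by x, so Z is unchanged and the graph remains bipartite. Treat y in the same way, using a′ ≤ α_R or a′ ≤ β_L.

The final graph has maximum degree N+3 and n = O(Nq) nodes. Since ι(H) ≥ q/4, equation (10) turns an estimate of Z within a factor 2^q into an estimate of ι(H) with relative error O(1/log N). Fix N large enough that such an estimate is NP-hard to obtain, and then choose γ so that γn ≤ q. ∎

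**Corollary 3.** *Assume NP ≠ RP, and fix nonnegative parameters.*

1. *On general graphs with (α, β)-concave potentials, Z has an FPRAS if and only if max{α, β} ≤ 1/2. The algorithm uses [23].*
2. *On bipartite graphs with parameters (α_L, β_L) and (α_R, β_R), Z has an FPRAS if and only if (8) holds.*

*Proof.* Theorem 1 gives the algorithms, with θ = max{α_L, β_R} in the second case. Theorem 2 gives the converses. In the first case, apply it with parameters (α, β) on both sides, so that the left side of (8) is 2 max{α, β}. ∎

## 4 EXAMPLES

Adding a concave potential preserves (2). Each prior below can therefore be multiplied by any log-concave prior, including hard upper and lower degree bounds. Different nodes may use different priors.

### 4.1 POWER LAWS

Let f(k) = (k+s)^{−p}, where p > 0 and s ≥ max{1, 2p}. The potential is strictly convex. For k ≥ 1, its second difference is

$$
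p\log\Bigl(1+\frac1{(k+s-1)(k+s+1)}\Bigr)\le\frac{p}{s(k+2)}\le\kappa_{1/2}(k).
$$

Setting (A) thus contains power laws of every exponent, with a shift that does not depend on the graph.

### 4.2 REWARDS FOR ADJACENT EDGES

The two-star potential $\psi_v(k)=J\binom k2$ has second difference J. Since

$$
\kappa_{1/2}(k)+\kappa_{1/2}(\Delta_v-k)\ge\frac{2}{\Delta_v+4},
$$

it belongs to setting (A) for J ≤ 2/(Δ_v+4). For a common J ≥ 0 and no further degree priors, this range is covered by the spectral condition for Ising models in [11]. Theorem 1 allows arbitrary concave potentials and hard degree bounds in addition.

At the largest allowed J, the potential falls about Δ_v/4 below its concave envelope. The priors in Theorem 1 can therefore differ from every log-concave prior by a factor exponential in the degree.

## 5 DISCUSSION

Approximate inference in the model of [15] reduces to counting b-matchings for a class of potentials much larger than the concave ones. Within the family of bounds (2), Corollary 3 locates the boundary exactly.

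Exact maximization does not extend to this class unless P = NP. Take the incidence graph of an instance of exact cover by 3-sets. Require degree one at each element, and give each set the prior (6, 5, 5, 6). This model is in setting (A), since log(6/5) < 1/6 + 1/8. With t sets, some subgraph has weight 6^t exactly when an exact cover exists. So in setting (A), sampling is tractable although finding the most likely graph is NP-hard.

The threshold is a worst-case statement about curvature, and individual potentials that violate (2) may still be tractable. Priors with gaps in their support are not treated. The polynomial in Lemma 4 is large, and we have not tried to optimize it.
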